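# Winning at Some Coverage: Characterizing When Deep Ensemble Cannot Be Dominated in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is judged by its risk at every coverage. Ding, Cao, and Luo proved that Deep Ensemble beats its member model on a range of coverages, under assumptions on the joint behavior of the members. We ask when such a range is forced by the behavior of *one* member, whatever the dependence among members. For continuously distributed confidence scores and nondegenerate accuracies, we give the exact answer. The ensemble is guaranteed not to be dominated by its member model if and only if two conditions hold. First, the member's accuracy $\eta(\kappa)$ is nondecreasing in its confidence $\kappa$. Second, $\eta(\kappa)\ge 1/2$ for two classes, or $1/\kappa+1/\eta(\kappa)\le 3$ for three or more. Thus calibrated members always suffice in binary tasks, while multiclass tasks have a sharp threshold at confidence $2/3$. The proof rests on an exact decomposition of the gap between two risk-coverage curves. For binary tasks, it also bounds the gain from ensembling on any set of samples above and below by the squared ambiguity of that set.

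## 1 Introduction

A classifier that may reject inputs trades coverage for risk, so comparing two such classifiers means comparing two curves [1, 2]. Deep Ensemble [3], which averages the predictive distributions of several networks, usually has the lower curve in practice.

Ding, Cao, and Luo [4] analyzed this phenomenon. They divide the samples into *definite* ones, on which all members coincide, and *ambiguous* ones, on which the members have a bounded joint density. With two further assumptions on these groups, they prove that the ensemble has a lower selective risk at all sufficiently small coverages. They also run the ensemble on only part of the samples, and observe that the high-ambiguity part accounts for nearly all of the improvement.

All three of their assumptions refer to how the members relate to one another. This suggests a question: **when is the existence of a winning range already decided by a single member?** One might expect the answer to be "almost never", since averaging calibrated classifiers can be less accurate than every one of them [5]. We show that, under conditions that we determine exactly, such a loss must be repaid at another coverage. Our contributions are as follows.

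- We decompose the threshold-integrated gain at matched coverage into two terms. The identity needs no assumptions and holds for ensembling on any set of samples.
- We give a necessary and sufficient condition on one member for the ensemble never to be dominated. The condition changes between two and three classes and is the same for all larger numbers of classes.
- We bound the gain in terms of ambiguity, which gives a proved counterpart of the observation in [4] that top-ambiguity samples matter.

## 2 Preliminary

Let $(x,y)$ be a random sample with $y\in\{1,\dots,K\}$. Member $m\in\{1,\dots,M\}$ outputs a distribution $\boldsymbol\pi_m(x)=(\pi_m^1,\dots,\pi_m^K)$, and Deep Ensemble outputs $\boldsymbol\pi_E=\frac1M\sum_m\boldsymbol\pi_m$. Every model predicts $f=\arg\max_k\pi^k$, with ties broken uniformly at random, and has confidence $\kappa=\max_k\pi^k$. We write $Z=\mathbf 1_{f=y}$. As in [4], the *ambiguity* $S(x)$ is given by
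$$S^2=\frac1{M-1}\sum_m\|\boldsymbol\pi_m-\boldsymbol\pi_E\|^2 .$$

The *member model*, with subscript $*$, is a member whose index is uniform and independent of the sample. For a measurable set $A$ of inputs, *ensembling on $A$* outputs
$$\boldsymbol\pi_A(x)=\begin{cases}\boldsymbol\pi_E(x),&x\in A,\\ \boldsymbol\pi_*(x),&x\notin A.\end{cases}$$
The experiment of [4] splits the inputs at the median of $S$, and Deep Ensemble is the case where $A$ is the whole space. If the members are exchangeable and $A$ is defined symmetrically in them, the member model may be replaced by any fixed member.

The *profile* of the member model is the joint law of $(\kappa_*,Z_*)$. It consists of the distribution of $\kappa_*$ and the accuracy function
$$\eta(t)=P(Z_*=1\mid\kappa_*=t).$$
The model is *calibrated* if $\eta(t)=t$. Let $\kappa_{\min}$ and $\eta_{\min}$ be the essential infima of $\kappa_*$ and $\eta(\kappa_*)$. A profile is *regular* if $\kappa_*$ has no atoms and $0<\eta(\kappa_*)<1$ almost surely (a.s.).

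At coverage $\phi\in(0,1]$, a model accepts its most confident fraction $\phi$ of samples, randomizing among equal confidences. Its *selective risk* $R(\phi)$ is the error rate on these samples. Let $C(\phi)=\phi(1-R(\phi))$ be the mass that is accepted and correct, with $C(0)=0$. Let $\phi_A(t)=P(\kappa_A\ge t)$, and let $Q_A$ be the nonincreasing quantile function of $\kappa_A$ on $(0,1)$. Define $\phi_*$ and $Q_*$ likewise. Then
$$C_*(\phi)=\int_0^\phi\eta(Q_*(u))\,du. \tag{1}$$

The ensemble is *dominated* if $R_E\ge R_*$ at every coverage and $R_E>R_*$ at some coverage. To compare the curves quantitatively, define
$$\Delta_A(\phi)=C_A(\phi)-C_*(\phi)=\phi\,[R_*(\phi)-R_A(\phi)],\qquad \Gamma_z(A)=\int_z^1\Delta_A(\phi_A(t))\,dt .$$
The *gain* $\Gamma_z(A)$ is the mass of errors saved relative to the member model at the same coverage, integrated over thresholds from $z\in[0,1]$ to $1$. The function $\Delta_A$ is 1-Lipschitz and vanishes at $0$. Hence a gain $\delta>0$ implies $R_A\le R_*-\delta/2$ on an interval of coverages of length $\delta/2$.

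## 3 Related Work

**Selective Classification.** Chow [6] derived the optimal reject rule, and [1, 2] developed the risk-coverage viewpoint. The quantity $\phi R(\phi)$ is the generalized risk of [7]. The closest work is [4], from which we take ensembling on a subset and the idea that an ensemble benefits from being *modest*. That work locates the winning range near coverage zero by using joint assumptions. We make no joint assumptions, and Section 6 shows that the range then need not lie near zero.

**Analyses of Ensemble Methods.** The error-ambiguity decomposition [8] gives the ensemble's gain under squared loss. For the 0/1 loss, the effect of diversity depends on the labels [9], and adding members can hurt [10]. Theisen et al. [11] show that majority voting does not hurt under *competence*, a condition on the joint errors of the members. Peng, Garg, and Kleinberg [5] show that every deterministic way of combining calibrated binary predictors, other than essentially deferring to one, is sometimes less accurate than all of them. These results concern classification without rejection.

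**Calibration and Pooling.** An average of calibrated forecasts is generally not calibrated [12], and its confidence is at most the average confidence [13]. Binary proper scoring rules are mixtures of threshold losses [14], and each has a pooling rule that improves on the average score [15, 16]. The Jensen gap in Appendix A.4 is of this kind. For calibrated binary members, the nonnegativity of our gain can also be deduced by combining [6, 8, 14]. To our knowledge, the identity at matched coverage, the multiclass condition, and the converse are new. Lemma 2 uses a standard majorization argument [17], and Lemma 4 uses rotation sampling [18].

## 4 How the Ensemble Can Lose at Every Coverage

We begin with an example that any guarantee has to exclude. Let $K=3$, $y=1$, and $\alpha>1/2$. On each sample, a random subset of $aM$ members outputs $(\alpha,1-\alpha,0)$, and the others output $(0,\alpha,1-\alpha)$. Each member has confidence $\alpha$ and accuracy $a$. For the ensemble,
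$$\pi_E^2-\pi_E^1=\alpha+a-3\alpha a .$$
So the ensemble is wrong on *every* sample when $1/\alpha+1/a>3$. For instance, five calibrated members with $\alpha=a=0.6$ each have risk $0.4$ at all coverages. Their ensemble outputs $(0.36,0.48,0.16)$ and has risk $1$.

The correct members give their leftover probability to the rival class, while the wrong members give theirs to a third class. With two classes this is impossible, since a wrong member's leftover probability goes to the true label.

## 5 Analysis

This section shows that the boundary $1/\alpha+1/a=3$ of the example is the exact boundary in general. All proofs are in Appendix A.

### 5.1 Intuition

Suppose that a model bets on its own prediction, with a stake that grows linearly with its confidence. With two classes and even odds, the payoff is linear in $\boldsymbol\pi$, so the ensemble earns exactly what the member model earns. However, the ensemble is more modest: its stakes are smaller in total and less concentrated.

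If the member's most confident predictions are also its most accurate, flatter stakes alone would lower the earnings. The ensemble can keep up only by being more accurate at some coverage. With more classes the payoff is no longer linear, and we must find odds at which averaging cannot reduce it.

### 5.2 Assumptions

Both assumptions concern only the profile.

**Assumption 1.** (Monotonicity Assumption) The function $\eta$ has a nondecreasing version $[0,1]\to[0,1]$. We always use such a version.

**Assumption 2.** (Quality Assumption) If $K=2$, then $\eta_{\min}\ge1/2$. If $K\ge3$, then $1/\kappa_{\min}+1/\eta_{\min}\le3$.

The bet has a break-even accuracy $\beta$ and a zero-stake confidence $z$. Its payoff is
$$L=(Z-\beta)(\kappa-z)_+ .$$
For $K=2$ we use $\beta=z=1/2$. For $K\ge3$ and $\alpha\in[1/2,1]$ we use
$$\beta=\frac{\alpha}{3\alpha-1}\in\Big[\frac12,1\Big],\qquad z=\alpha\beta\in\Big[\frac49,\frac12\Big], \tag{2}$$
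with $\alpha=\kappa_{\min}$ unless stated otherwise. In both cases Assumption 2 implies $\kappa_{\min}\ge1/2\ge z$ and $\eta_{\min}\ge\beta$.

### 5.3 The Gain Splits into Payoff and Modesty

Write $q_A=(Q_A-z)_+$ and $q_*=(Q_*-z)_+$.

**Lemma 1.** **(Decomposition of the Gain)** *For any members, any $A$, any $z\in[0,1]$, and any $\beta\in\mathbb R$,*
$$\Gamma_z(A)=\underbrace{\mathbb E[L_A-L_*]}_{\text{payoff term}}+\underbrace{\int_0^1\big(\eta(Q_*(u))-\beta\big)\big(q_*(u)-q_A(u)\big)\,du}_{\text{modesty term}} . \tag{3}$$

The modesty term is determined by the member's profile and unlabeled data. The next lemma gives its sign.

**Lemma 2.** *The function $H(\phi)=\int_0^\phi(q_*-q_A)\,du$ is nonnegative. If Assumption 1 holds and $\eta_{\min}\ge\beta$, the modesty term is nonnegative. If it is then zero, $\eta(Q_*)$ is constant on every open interval on which $H>0$, and $H(1)>0$ implies $\eta(Q_*(u))\to\beta$ as $u\to1$.*

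### 5.4 A Lower Bound on the Ensemble's Payoff

For $K=2$ we have $L=\frac12(\pi^y-\frac12)$, so the payoff term is zero. For $K\ge3$, the payoff is not concave in $\boldsymbol\pi$. The choice (2) nevertheless makes Jensen's inequality valid for confident members.

**Lemma 3.** *Let $\beta,z$ be given by (2). On any sample with $\kappa_m\ge\alpha$ for all $m$,*
$$L_E\ge\frac1M\sum_mL_m .$$
*The inequality is strict if $1/2<\alpha<1$, all $\kappa_m>\alpha$, and the members do not all predict the same class.*

### 5.5 Main Results

**Theorem 1.** *Fix $K\ge2$ and a regular profile $\nu$ of a $K$-class model.*

*(a) Suppose that $\nu$ satisfies Assumptions 1 and 2. For every ensemble whose member model has profile $\nu$, and every $A$, either $R_A=R_*$ at all coverages or $R_A<R_*$ on an open interval of coverages. If $\eta$ is strictly increasing on $[\kappa_{\min},1]$, the first case occurs only when all members have the same prediction and confidence a.s. on $A$.*

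*(b) Suppose that $\nu$ violates either assumption. Then there are a data distribution and finitely many exchangeable members, each with profile $\nu$, whose Deep Ensemble is dominated.*

Setting $\eta(t)=t$ gives the following.

**Corollary 1.** *Consider a calibrated profile whose confidence has no atoms. If $K=2$, Deep Ensemble is never dominated. If $K\ge3$, it is guaranteed not to be dominated if and only if $\kappa_*\ge2/3$ a.s.*

The second theorem measures the gain and does not need regularity. Let $\bar\kappa=\frac1M\sum_m\kappa_m$ and $v=\frac1M\sum_m(\kappa_m-\bar\kappa)^2$. We say that $\eta$ has *slopes in $[\lambda,\Lambda]$* on an interval if all its difference quotients there lie in $[\lambda,\Lambda]$. When $\Lambda=\infty$, the upper bounds below are omitted.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\eta$ has slopes in $[\lambda,\Lambda]$ on $[\kappa_{\min},1]$, where $\lambda\ge0$.*

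*(a) If Assumption 2 holds, then for every $A$,*
$$\Gamma_z(A)\ge\frac\lambda2\,\mathbb E[v\mathbf 1_A]+(\eta_{\min}-\beta)\Big(\kappa_{\min}-\frac12\Big)P(f_*\ne f_E,\ x\in A).$$

*(b) For any $K$, if all members have the same unique top class on each input in $A$, then*
$$\frac\lambda2\,\mathbb E[v\mathbf 1_A]\le\Gamma_0(A)\le\Lambda\,\mathbb E[v\mathbf 1_A]\le\Lambda\,\mathbb E[S^2\mathbf 1_A].$$

*(c) Let $K=2$, and suppose that $\eta(1/2)=1/2$ and that the slope bounds hold on $[1/2,1]$. Put $V(A)=\frac{M-1}{2M}\mathbb E[S^2\mathbf 1_A]$. Then for every $A$,*
$$\frac\lambda2\,V(A)\le\Gamma_{1/2}(A)\le\Lambda\,V(A).$$
*For a calibrated member model,*
$$\Gamma_{1/2}(A)=\frac12V(A)+\frac12\int_0^1(Q_*-Q_A)^2\,du. \tag{4}$$

Equation (4) is an error-ambiguity decomposition for the selective risk with the 0/1 loss. Its right-hand side involves no labels, and the integral is the squared Wasserstein distance between the two confidence distributions.

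Part (c) applies to the split used in [4]. When $\lambda>0$ and $S$ is not a.s. zero, it gives
$$\frac{\Gamma_{1/2}(A_{\rm low})}{\Gamma_{1/2}(A_{\rm high})}\le\frac{2\Lambda}{\lambda}\cdot\frac{\mathbb E[S^2\mathbf 1_{A_{\rm low}}]}{\mathbb E[S^2\mathbf 1_{A_{\rm high}}]} .$$
The last ratio is small when the ambiguity concentrates near zero and has a long tail, as reported in [4, Appendix F]. Part (b) shows that, for any $K$, ensembling where the members agree on the label has nonnegative gain, but only of second order in the ambiguity.

Finally, the multiclass guarantee degrades gradually when Assumption 2 fails on few samples.

**Proposition 1.** *Let $K\ge3$ and let Assumption 1 hold. Take any $\alpha\in[1/2,1]$, define $\beta,z$ by (2), and let $0\le\gamma\le1-\beta$. With $r=P(\kappa_*<\alpha\text{ or }\eta(\kappa_*)<\beta+\gamma)$, every $A$ satisfies*
$$\Gamma_z(A)\ge\gamma\,\mathbb E\big[(\kappa_*-z)_+-(\kappa_A-z)_+\big]-r .$$

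## 6 Examples

This section uses exact examples to show the limits of the theorems. In each one, the true class is listed first, and the listed outputs are assigned to the members in uniformly random order. The classes are then permuted uniformly at random on each sample. A member is *fully calibrated* if $P(y=k\mid\boldsymbol\pi_m)=\pi_m^k$ for all $k$.

**The Winning Range Need Not Start at Zero.** Let $K=M=2$. The two members give the true class the following probabilities.

| Mass of samples | Members | Ensemble |
|---|---|---|
| $7/160$ | $0.1,\ 0.1$ | wrong, confidence $0.9$ |
| $126/160$ | $0.9,\ 0.7$ | correct, confidence $0.8$ |
| $27/160$ | $0.3,\ 0.3$ | wrong, confidence $0.7$ |

Both members are calibrated. The ensemble loses on $(0,7/16)$ and wins on $(7/16,1)$. Direct calculation gives
$$\Gamma_{1/2}=0.1\cdot\frac{18.9-6.3}{160}=0.007875=V,$$
so the upper bound of Theorem 2(c) is attained. The area under the risk-coverage curve rises from about $0.140$ to $0.196$. Thus our assumptions do not guarantee a smaller area.

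**Full Calibration Does Not Lower the Threshold $2/3$.** Take a rational $\alpha\in(1/2,2/3)$ and $0<\varepsilon<\alpha(2-3\alpha)$, and put $b=1-\alpha-\varepsilon$.

- On a mass $\varepsilon/(1-\alpha)$ of samples, a fraction $\alpha$ of the members outputs $(\alpha,b,\varepsilon)$ and the others output $(\varepsilon,\alpha,b)$.
- The other samples are definite. The common output is $(\alpha,b,\varepsilon)$ with probability $\alpha$ and $(b,\alpha,\varepsilon)$ otherwise.

A member gives the true class the values $\alpha,b,\varepsilon$ with probabilities $\alpha,b,\varepsilon$, so it is fully calibrated. On the first group, the ensemble has confidence below $\alpha$, and the second class exceeds the true class by $\alpha(2-3\alpha)-\varepsilon>0$. Hence the ensemble is dominated. With five members and $(\alpha,b,\varepsilon)=(0.6,0.3,0.1)$, its risk equals the member's $0.4$ up to coverage $3/4$ and then rises to $0.55$.

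**Post-hoc Confidence Estimators Cannot Always Repair the Loss.** Let $M=9$. On each sample, five members output $(5,3,1)/9$, three output $(3,5,1)/9$, and one outputs $(1,5,3)/9$. Each member is fully calibrated and has risk $4/9$ at every coverage. The ensemble outputs $(35,35,11)/81$. Given this output, the label is uniform on the two leading classes. So *every* selective classifier that depends only on $\boldsymbol\pi_E$ has risk at least $1/2$ at every coverage.

## 7 Discussion and Conclusion

We have characterized the regular profiles that protect Deep Ensemble from being dominated. In binary tasks, it is enough that accuracy does not decrease with confidence and is never below chance. In multiclass tasks, the harmonic mean of confidence and accuracy must also be at least $2/3$.

Networks with many classes will often violate Assumption 2 on their least confident samples. By Theorem 1(b), a guarantee against domination for such networks must use information beyond the profile, as [4] does.

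Our results have two limits. They do not locate the winning range, and the gain is a signed integral over thresholds, so a small gain does not by itself mean that two curves are close. It remains open how far Assumption 2 can be relaxed for a fixed small number of members, since Theorem 1(b) lets $M$ depend on the profile.

## A Proofs

### A.1 Proof of Lemma 1

Since $C_A(\phi_A(t))=\mathbb E[Z_A\mathbf 1_{\kappa_A\ge t}]$, we have
$$\int_z^1C_A(\phi_A(t))\,dt=\mathbb E[Z_A(\kappa_A-z)_+]=\mathbb E L_A+\beta\int_0^1q_A\,du .$$
The set $\{u:Q_A(u)\ge t\}$ equals $(0,\phi_A(t))$ up to an endpoint. So (1) and Fubini's theorem give
$$\int_z^1C_*(\phi_A(t))\,dt=\int_0^1\eta(Q_*)\,q_A\,du .$$
Subtracting, $\Gamma_z(A)=\mathbb EL_A-\int_0^1(\eta(Q_*)-\beta)q_A\,du$. Conditioning on $\kappa_*$ gives $\mathbb EL_*=\int_0^1(\eta(Q_*)-\beta)q_*\,du$, and (3) follows. □

### A.2 Proof of Lemma 2

For either model, $\int_0^\phi q\,du$ is the maximum of $\mathbb E[w(\kappa-z)_+]$ over random variables $w\in[0,1]$ with mean $\phi$. The maximum is attained by a function of $\kappa$. Let $w$ be such a maximizer for $\kappa_A$.

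On $A$, this $w$ does not depend on the member index, and convexity gives $(\kappa_E-z)_+\le\frac1M\sum_m(\kappa_m-z)_+$. Off $A$, we have $\kappa_A=\kappa_*$. Therefore
$$\int_0^\phi q_A\,du=\mathbb E[w(\kappa_A-z)_+]\le\mathbb E[w(\kappa_*-z)_+]\le\int_0^\phi q_*\,du,$$
which proves $H\ge0$.

Under the additional hypotheses, $g=\eta(Q_*)-\beta$ is nonnegative and nonincreasing. Let $\ell(s)$ be the length of the initial interval $\{g>s\}$. The modesty term equals
$$\int_0^\infty H(\ell(s))\,ds\ge0 .$$
Suppose that $g(u_1)>g(u_2)$ for some $u_1<u_2$ in an interval on which $H>0$. Then $\ell(s)\in[u_1,u_2]$ for $g(u_2)<s<g(u_1)$, so the integral is positive. Similarly, $\ell(s)=1$ for $s<g(1^-)$, so the integral is positive if $H(1)>0$ and $g(1^-)>0$. □

### A.3 Proof of Lemma 3

The choice (2) gives
$$\beta(\alpha-z)=(1-\beta)z,\qquad(2\beta-1)\alpha=\beta-z. \tag{5}$$

**Step 1.** We show that a member with $\kappa_m\ge\alpha$ satisfies two linear bounds:
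$$L_m\le(1-\beta)(\pi_m^y-z), \tag{6}$$
$$L_m\le-\beta(\pi_m^k-z)\quad\text{for every }k\ne y. \tag{7}$$

If the member is correct, (6) is an equality. Also $\pi_m^k\le1-\kappa_m$, so by (5) the slack in (7) is at least
$$-\beta(1-\kappa_m-z)-(1-\beta)(\kappa_m-z)=(2\beta-1)(\kappa_m-\alpha)\ge0 .$$

If the member is wrong, then $L_m=-\beta(\kappa_m-z)$, and (7) follows from $\pi_m^k\le\kappa_m$. By (5),
$$L_m\le-\beta(\alpha-z)=-(1-\beta)z\le(1-\beta)(\pi_m^y-z),$$
which is (6).

**Step 2.** We show that the ensemble reaches one of these bounds. If it is wrong and $\kappa_E>z$, then $L_E=-\beta(\pi_E^k-z)$ with $k=f_E$. Averaging (7) proves the lemma in this case.

Otherwise $L_E\ge(1-\beta)(\pi_E^y-z)$. Indeed, a correct ensemble has $L_E=(1-\beta)(\pi_E^y-z)_+$, while a wrong one now has $L_E=0$ and $\pi_E^y\le z$. Averaging (6) proves the lemma in this case.

**Step 3.** Assume the hypotheses for strictness, so that $\beta>1/2$. In the first case of Step 2, some member does not predict $k$, and (7) is strict for that member. In the second case, some member is wrong, and (6) is strict for that member. □

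### A.4 A Second Form of the Modesty Term (Preparing for Theorems 1 and 2)

Suppose that Assumption 1 holds and $\kappa_{\min}\ge z$. Define
$$\Phi(s)=\int_z^{\max(s,z)}(\eta(t)-\beta)\,dt,\qquad D(u)=\int_{\max(Q_A(u),z)}^{Q_*(u)}\big(\eta(Q_*(u))-\eta(t)\big)\,dt .$$
Monotonicity gives $D\ge0$ for either order of the limits. The integrand of the modesty term equals $\Phi(Q_*)-\Phi(Q_A)+D$. Hence
$$\text{modesty term}=\mathbb E[J\mathbf 1_A]+\int_0^1D\,du,\qquad J=\frac1M\sum_m\Phi(\kappa_m)-\Phi(\kappa_E). \tag{8}$$

In the proofs of Theorems 1(a) and 2(a), we replace $\eta$ by $\max(\eta,\eta_{\min})$. This is another nondecreasing version, and it is unchanged on $(\kappa_{\min},1]$. Under Assumption 2, $\Phi$ is then convex and nondecreasing, with slope at least $\eta_{\min}-\beta$ on $[z,1]$. Since $\kappa_E\le\bar\kappa$, both brackets in
$$J=\Big[\frac1M\sum_m\Phi(\kappa_m)-\Phi(\bar\kappa)\Big]+\big[\Phi(\bar\kappa)-\Phi(\kappa_E)\big] \tag{9}$$
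are nonnegative.

### A.5 Proof of Theorem 1(a)

Since $\Delta_A$ is continuous, it suffices to assume $\Delta_A\le0$ everywhere and prove $\Delta_A\equiv0$.

**Step 1.** Both terms of (3) are nonnegative, by Lemma 2 and Section 5.4. As $\Gamma_z(A)\le0$, both vanish, and $\Delta_A(\phi_A(t))=0$ for almost every $t\in(z,1)$. Taking one-sided limits and using $\Delta_A(0)=0$ gives
$$\Delta_A(P(\kappa_A>t))=0\ \text{ for }t\in[z,1],\qquad\Delta_A(P(\kappa_A\ge t))=0\ \text{ for }t\in(z,1]. \tag{10}$$

**Step 2.** If $K=2$, then $\kappa_A\ge z$. If $K\ge3$, regularity and Assumption 2 give $1/2<\alpha<1$ and $\kappa_m>\alpha$ a.s. Since the payoff term vanishes, Lemma 3 shows that all members predict the same class a.s. on $A$. So $\kappa_A>\alpha>z$ a.s.

**Step 3.** Fix $\phi\in(0,1)$ and let $t=Q_A(\phi)\ge z$. Then $\phi$ lies in
$$T=[P(\kappa_A>t),\,P(\kappa_A\ge t)].$$
If $T$ is a point, (10) gives $\Delta_A(\phi)=0$.

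Otherwise $C_A$ is affine on $T$, and $q_A$ is constant in its interior. Since $\kappa_*$ has no atoms, $q_*=Q_*-z$ is strictly decreasing. Thus $H$ is strictly concave on $T$. Being nonnegative, it is positive in the interior of $T$. By Lemma 2, $\eta(Q_*)$ is constant there, so $\Delta_A$ is affine on $T$. If $t>z$, it vanishes at both endpoints by (10), and hence on $T$.

If $t=z$, then $K=2$ and $T$ ends at $1$. In the interior of $T$ we have $q_A=0<q_*$, so $H(1)>0$. Lemma 2 shows that $C_*$ has slope $\beta=1/2$ on $T$. So does $C_A$, because predictions of confidence $1/2$ are fair coin flips. Thus $\Delta_A$ is constant on $T$, and it is zero at the left endpoint by (10).

**Step 4.** Suppose that $\eta$ is strictly increasing on $[\kappa_{\min},1]$ and $\Delta_A\equiv0$. By Step 1 and (8), both brackets in (9) vanish a.s. on $A$. On $[\kappa_{\min},1]$, the function $\Phi$ is strictly convex and strictly increasing. The first bracket forces all $\kappa_m$ to be equal. Since $\bar\kappa>\kappa_{\min}$ a.s., the second forces $\kappa_E=\bar\kappa$. Hence $\pi_m^{f_E}=\kappa_m>1/2$ for all $m$, and every member predicts $f_E$. □

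### A.6 Proof of Theorem 1(b)

We use a coupling that makes an average nearly constant.

**Lemma 4.** *Let $W$ be a random vector and let $h(W)$ take values in an interval of length $B$. There are exchangeable $W_1,\dots,W_M$, each distributed as $W$, such that $|\frac1M\sum_mh(W_m)-\mathbb Eh(W)|\le B/M$ a.s.*

*Proof.* Let $G$ be the nondecreasing quantile function of $h(W)$. Let $U$ be uniform on $[0,1)$, and set $U_m=U+m/M \bmod 1$. Draw $W_m$ from the law of $W$ conditional on $h(W)=G(U_m)$. Each interval $[j/M,(j+1)/M)$ contains one $U_m$. So $\frac1M\sum_mG(U_m)$ and $\int_0^1G$ both lie between the lower and upper Riemann sums of $G$, which differ by at most $B/M$. A random permutation of the indices gives exchangeability. □

In both cases below, $y=1$ and $x$ is the list of the members' outputs. A random permutation of the classes would balance the labels without changing any curve.

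The *plain output* for a pair $(\kappa,Z)$ puts $\kappa$ on class 1 if $Z=1$ and on class 2 if $Z=0$, and spreads the rest evenly. Since $\kappa>1/K$ a.s., it has confidence $\kappa$ and correctness $Z$.

We will choose an interval $I$ with $p=P(\kappa_*\in I)>0$. With probability $1-p$, all members give the same plain output, for a pair drawn from $\nu(\cdot\mid\kappa\notin I)$. On the remaining samples, called *special*, each member's pair has law $\nu(\cdot\mid\kappa\in I)$. Every member therefore has profile $\nu$.

**Case 1: Assumption 1 fails.** Then $C_*$ is not concave. Otherwise $\eta(Q_*)$ would equal a nonincreasing function $g$ almost everywhere, and $g(\phi_*(t))$ would be a nondecreasing version of $\eta$, because $\kappa_*$ has no atoms.

By continuity, there are $\phi_1<\phi_2$ such that $C_*$ lies strictly below its chord throughout $(\phi_1,\phi_2)$. Let $I=\{t:\phi_1<\phi_*(t)<\phi_2\}$. The chord has slope $a=P(Z_*=1\mid\kappa_*\in I)\in(0,1)$. Consider
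$$\mathbb E[(Z_*-a)\kappa_*\mathbf 1_{\kappa_*\in I}]=\int_0^1\mathbb E[(Z_*-a)\mathbf 1_{\kappa_*\in I,\ \kappa_*\ge t}]\,dt .$$
For $t\notin I$ the integrand is zero. For $t\in I$ it equals $C_*$ minus the chord, evaluated at $\phi_*(t)$, which is negative. So within $I$, wrong predictions have a strictly higher mean confidence than correct ones.

On a special sample, draw one $Z$ for all members, with $P(Z=1)=a$. Given $Z$, couple the confidences by Lemma 4 with $h=\kappa$, and use plain outputs. Then $\kappa_E=\bar\kappa\in I$. For large $M$, every wrong special sample has a higher $\kappa_E$ than every correct one. Therefore $C_E=C_*$ outside $(\phi_1,\phi_2)$, and inside this interval
$$C_E(\phi)=\max\{C_*(\phi_1),\ C_*(\phi_2)-(\phi_2-\phi)\}\le C_*(\phi).$$
The inequality holds because $C_*$ has slopes in $[0,1]$. It is strict just to the right of $\phi_1$, since $\eta(\kappa_*)>0$ a.s.

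**Case 2: Assumption 1 holds and Assumption 2 fails.** We choose an initial interval $I$ of $[0,1]$ and an output for each pair $(\kappa,Z)$ such that $h=\pi^2-\pi^1$ has positive mean given $\kappa\in I$.

- If $K=2$, take $I=\{t:\eta(t)<1/2\}$ and plain outputs. Then $\mathbb E[h\mid\kappa]=(2\kappa-1)(1-2\eta(\kappa))>0$ a.s. on $I$.

- If $K\ge3$ and $\kappa_*>1/2$ a.s., take $I=\{t:1/t+1/\eta(t)>3\}$. This set has positive probability: for every $\varepsilon>0$, the events $\{\kappa_*<\kappa_{\min}+\varepsilon\}$ and $\{\eta(\kappa_*)<\eta_{\min}+\varepsilon\}$ are nested and have positive probability. Use $(\kappa,1-\kappa,0,\dots)$ if $Z=1$ and $(0,\kappa,1-\kappa,0,\dots)$ if $Z=0$. Then $\mathbb E[h\mid\kappa]=\kappa+\eta(\kappa)-3\kappa\eta(\kappa)>0$ on $I$.

- If $K\ge3$ and $P(\kappa_*\le1/2)>0$, take $I=[0,1/2]$. Put $d=\kappa-1/K>0$ and let $0<\varepsilon\le1$. Let the first two entries be $(\kappa,\kappa-\varepsilon d)$ if $Z=1$ and $(\kappa-d,\kappa)$ if $Z=0$, and spread the rest evenly. The other entries lie in $[0,\kappa)$, since $1-2\kappa+d<(K-2)\kappa$. Now $\mathbb E[h\mid\kappa]=d\,(1-\eta(\kappa)-\varepsilon\eta(\kappa))$. Its mean on $I$ is positive for small $\varepsilon$, because $\eta(\kappa_*)<1$ a.s.

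Couple the members' pairs on special samples by Lemma 4. For large $M$, we get $\pi_E^2>\pi_E^1$ on almost every special sample, so the ensemble is wrong there. Also $\kappa_E\le\max_m\kappa_m$, so $\kappa_E\in I$ and these samples are accepted last. Hence $C_E=C_*$ on $[0,1-p]$. On $[1-p,1]$, the function $C_E$ is constant while $C_*$ is strictly increasing. So the ensemble is dominated. □

**Remark.** Both cases use only strict inequalities, with a uniform margin, for averages of a bounded $h$. They persist when the weights $1/M$ are slightly perturbed. Thus an ensemble of $N$ members drawn *independently* and uniformly from the constructed ones is dominated with probability tending to $1$ as $N\to\infty$.

### A.7 Proof of Theorem 2

**(a)** The payoff term and $D$ are nonnegative, so it suffices to bound (9). The first bracket is at least $\lambda v/2$ by strong convexity. The second is at least $(\eta_{\min}-\beta)(\bar\kappa-\max(\kappa_E,z))$.

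Let $\theta$ be the fraction of members with $f_m\ne f_E$. Each such member has $\kappa_m-\pi_m^{f_E}\ge2\kappa_m-1$, so $\bar\kappa-\kappa_E\ge\theta(2\kappa_{\min}-1)$. Also $\bar\kappa-z\ge\kappa_{\min}-1/2$. Therefore
$$\bar\kappa-\max(\kappa_E,z)\ge\theta\,(\kappa_{\min}-1/2).$$
Since $\mathbb E[\theta\mathbf 1_A]=P(f_*\ne f_E,\ x\in A)$, part (a) follows.

For (b) and (c), the values of $Q_A$ and $Q_*$ lie in the interval on which the slope bounds hold. The quantile coupling minimizes mean squared distance, so
$$0\le\int_0^1D\,du\le\frac\Lambda2\int_0^1(Q_*-Q_A)^2\,du\le\frac\Lambda2\,\mathbb E(\kappa_*-\kappa_A)^2. \tag{11}$$

**(b)** Apply Lemma 1 and (8) with $z=\beta=0$. On $A$, we have $Z_m=Z_E$ and $\kappa_E=\bar\kappa$. So the payoff term is zero, $\lambda v/2\le J\le\Lambda v/2$ on $A$, and $\mathbb E(\kappa_*-\kappa_A)^2=\mathbb E[v\mathbf 1_A]$. Together with (11), this gives the first two inequalities. On $A$, the quantity $v$ is the variance of one coordinate of the $\boldsymbol\pi_m$, so $v\le S^2$.

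**(c)** The payoff term is zero. Put $\Psi(s)=\Phi(\max(s,1-s))$, so that $\Phi(\kappa)=\Psi(\pi^1)$. Since $\eta(1/2)=1/2$, the function $\Psi$ is convex, and its derivative has slopes in $[\lambda,\Lambda]$ on $[0,1]$. Let
$$\sigma^2=\frac1M\sum_m(\pi_m^1-\pi_E^1)^2=\frac{M-1}{2M}S^2 .$$
Then $\lambda\sigma^2/2\le J\le\Lambda\sigma^2/2$. Moreover $|\kappa_m-\kappa_E|\le|\pi_m^1-\pi_E^1|$, so $\mathbb E(\kappa_*-\kappa_A)^2\le V(A)$. Now (8) and (11) give both bounds. If $\eta(t)=t$, then $J=\sigma^2/2$ and $D=(Q_*-Q_A)^2/2$, which gives (4). □

### A.8 Proof of Proposition 1

We first show that a member with $\kappa_m<\alpha$ violates (6) and (7) by at most $1/4$. For (6), the excess is at most $(1-\beta)z\le1/4$, whether or not the member is correct. Inequality (7) still holds if the member is wrong or $\kappa_m\le z$. In the remaining case, the excess is
$$(1-\beta)\kappa_m+\beta\pi_m^k-z\le\tfrac12(\kappa_m+\pi_m^k)-z\le\tfrac1{18},$$
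because $\beta\ge1/2$, $\pi_m^k\le\kappa_m$, and $z\ge4/9$. The lower bounds on $L_E$ in Step 2 of Appendix A.3 hold for any members. So the payoff term is at least $-r/4$.

Next let $\tilde\eta=\max(\eta,\beta+\gamma)$. The function $\tilde\eta(Q_*)-\beta-\gamma$ is nonnegative and nonincreasing, so the argument of Appendix A.2 gives
$$\int_0^1(\tilde\eta(Q_*)-\beta)(q_*-q_A)\,du\ge\gamma H(1).$$
Replacing $\tilde\eta$ by $\eta$ changes the integrand on a set of length at most $r$, and by at most $1-z\le5/9$. Therefore
$$\Gamma_z(A)\ge\gamma H(1)-\Big(\frac14+\frac59\Big)r\ge\gamma H(1)-r .$$
Finally, $H(1)=\mathbb E[(\kappa_*-z)_+-(\kappa_A-z)_+]$. □
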